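# Optimal Convex Consensus Constraints for the Worst-Case Analysis of Decentralized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colla and Hendrickx represent consensus steps with an unknown network matrix by necessary linear matrix inequalities (LMIs) on a Gram matrix. We strengthen their theorem and determine how far it can be strengthened. For $N$ agents and $K$ steps, their constraints describe the convex hull of the attainable Gram matrices if and only if $N=2$ or $K=1$. In every other case we give strictly stronger LMIs of polynomial size, and we prove that no finite system of LMIs describes the hull, even with auxiliary variables. Any fixed accuracy is nevertheless reached in polynomial size as soon as $N$ or $K$ is bounded. We also obtain performance bounds that converge to the exact worst case for each number of agents, including for nonnegative weights.

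## I. Introduction

This paper asks how tightly a semidefinite program (SDP) can describe the communications in a decentralized optimization method.

In such a method, $N$ agents minimize $f=\frac1N\sum_i f_i$, where only agent $i$ knows $f_i:\mathbb R^d\to\mathbb R$. The standard example is decentralized (sub)gradient descent (DGD) [5]:
$$y_i^k=\sum_{j=1}^N w_{ij}x_j^k,\qquad x_i^{k+1}=y_i^k-\alpha g_i^k,\qquad g_i^k\in\partial f_i(x_i^k).\tag{1}$$
The first equation is a consensus step with communication matrix $W=(w_{ij})$.

A performance estimation problem (PEP) [6], [7] computes worst-case guarantees by optimizing over the Gram matrix of the vectors that a method generates. To cover all matrices $W$ with a given spectral range, Colla and Hendrickx derived necessary LMIs on this Gram matrix [1, Theorem 2], [2, Theorem 1]. They later showed that these LMIs are exact for a larger class of operators, which may mix the $d$ coordinates, and that the true set of Gram matrices is not convex [3]. The best possible convex constraint is therefore the convex hull of that set. To our knowledge, it was not known whether their LMIs, or any others, describe this hull. Nonnegativity of $W$ also lies outside their formulation [2].

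Our contributions are as follows.

- Under the hypothesis of [1, Theorem 2], we derive a sequence of stronger LMIs, together with a converse that holds up to an error $O(N^{5/2}/r)$ at level $r$ (Theorem 2). The resulting bounds converge to the exact worst case, with no assumption that the agents are interchangeable (Corollary 1).
- We give a second sequence whose error does not depend on $N$ (Theorem 3).
- We prove a dichotomy (Theorem 4). If $N=2$ or $K=1$, the constraints of [1] describe the hull. Otherwise no finite system of LMIs does.

Section IV applies the new constraints to the worst agent in DGD with nonnegative weights. There the formulation of [1] gives a bound of order at least $\sqrt N$, while ours reaches $O(\log N)$.

## II. PEP framework and known constraints

Fix $N\ge2$, $K\ge1$ and $-1\le\lambda^-<\lambda^+\le1$. Put
$$\delta=\tfrac12(\lambda^+-\lambda^-),\quad \lambda_c=\tfrac12(\lambda^++\lambda^-),\quad J=\tfrac1N\mathbf 1\mathbf 1^T,\quad \Pi=I-J.$$
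Let $\mathcal W_{\rm sp}$ be the class used in [1]: the symmetric matrices with $W\mathbf 1=\mathbf 1$ whose eigenvalues on $\mathbf 1^\perp$ lie in $[\lambda^-,\lambda^+]$. We allow any nonempty subclass
$$\mathcal W=\{W\in\mathcal W_{\rm sp}: a_1(W)\ge0,\dots,a_\ell(W)\ge0\}$$
with affine functions $a_j$. Taking the $a_j$ to be the entries of $W$ gives the doubly stochastic class $\mathcal W_+$.

The vectors of a PEP are the columns of a matrix $P\in\mathbb R^{d\times p}$, with $d$ arbitrary, and $G=P^TP$. The $2NK$ vectors $x_i^k,y_i^k$ of the $K$ consensus steps occupy separate columns.

We write $z\in\mathbb R^p$ for a generic *row* of $P$ and name its coordinates after the columns. Thus $x^k,y^k\in\mathbb R^N$ are subvectors of $z$. For a scalar or matrix-valued quadratic form $F(z)$, let $F[G]$ be its sum over the rows of $P$, which is linear in $G$. Define
$$E_W(z)=\sum_{k=1}^K\|y^k-Wx^k\|^2,\qquad e(z)=\min_{W\in\mathcal W}E_W(z).$$
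The attainable Gram matrices form the set
$$\mathcal G=\{G\succeq0: E_W[G]=0\text{ for some }W\in\mathcal W\}.$$
With $\mathbf f$ the vector of function values, the exact worst case is
$$\mathrm{val}=\sup\{\mathrm{Perf}(G,\mathbf f): G\in\mathcal G,\ c_j(G,\mathbf f)\ge0\text{ for all }j\}.\tag{2}$$
Here Perf and the finitely many $c_j$ are affine. The $c_j$ encode the function classes, the local updates and the initial conditions. A linear relation between columns is encoded by requiring a squared norm to be nonpositive.

For a closed cone $\Omega$, let $\mathcal K(\Omega)$ be the set of finite sums $\sum_jz_jz_j^T$ with $z_j\in\Omega$. It is closed, since its trace-one section is the convex hull of a compact set. Each $z_j$ lies in the range of the sum. Splitting $P$ into rows shows that
$$\mathcal H:=\operatorname{conv}\mathcal G=\mathcal K(\{z:e(z)=0\}).$$

**Definition 1.** A set $\mathcal C$ of positive semidefinite matrices

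- is *representable* if $\mathcal C=\{G:\exists\,\xi,\ A(G,\xi)\succeq0\}$ for an affine map $A$ with symmetric matrix values;
- is *valid* if it contains $\mathcal G$;
- has *accuracy* $\varepsilon$ if each $G\in\mathcal C$ equals $\mathbb E\,zz^T$ for a random vector $z$ with $\mathbb E\,e(z)\le\varepsilon^2\operatorname{tr}G$.

Every valid representable set contains $\mathcal H$. Conversely, each $z$ is within $\sqrt{e(z)}$ of a zero of $e$. By the Jensen and Cauchy–Schwarz inequalities, accuracy $\varepsilon$ therefore implies
$$\operatorname{dist}_F(G,\mathcal H)\le(2\varepsilon+\varepsilon^2)\operatorname{tr}G.\tag{3}$$

To state the known constraints, let $X=\Pi[x^1\cdots x^K]$, $Y=\Pi[y^1\cdots y^K]$, and
$$U=Y-\lambda^-X,\quad V=\lambda^+X-Y,\quad \Psi(z)=U^TV,\quad \beta(z)=\sum_k\big(\mathbf 1^T(y^k-x^k)\big)^2.$$

**Theorem 1** ([1, Theorem 2], [2, Theorem 1])**.** *The following set is valid and representable:*
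$$\mathcal C_0=\{G\succeq0:\ \beta[G]=0,\ \Psi[G]=\Psi[G]^T\succeq0\}.$$

*Remark.* The other conditions listed in [1] follow from these, because $\Psi-\Psi^T=2\delta(Y^TX-X^TY)$, $2\delta X^TU=U^TU+\Psi^T$ and $2\delta X^TV=V^TV+\Psi$.

**Proposition 1** (Bousselmi, Hendrickx and Glineur [4])**.** *Let $A,B$ be real matrices of the same size. There is a symmetric $M$ with eigenvalues in $[\lambda^-,\lambda^+]$ and $B=MA$ if and only if $(B-\lambda^-A)^T(\lambda^+A-B)$ is symmetric positive semidefinite.*

Applying this on $\mathbf 1^\perp$ shows that, for $\mathcal W=\mathcal W_{\rm sp}$, we have $e(z)=0$ exactly when $zz^T\in\mathcal C_0$.

Our proofs adapt several existing tools. The new constraints are moment relaxations in the sense of Lasserre [8] and Scherer and Hol [9]. Theorem 2 uses the squared polynomial kernel method, as in Fang and Fawzi [10]. Theorem 3 uses reweighting of pseudo-distributions [11], in a discrete form of Eldan's localization [12]. The negative part of Theorem 4 follows Scheiderer's method for excluding semidefinite representations [13].

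## III. Tighter representations of consensus steps

### A. Accuracy independent of the number of steps

We add variables that stand for the products of $G$ with polynomials in $W$. Let $m=N(N-1)/2$, and let $S_1,\dots,S_m$ be a Frobenius-orthonormal basis of the symmetric matrices with zero row sums. For $\omega=(\omega_0,\dots,\omega_m)$, put
$$W(\omega)=J+\lambda_c\Pi+\delta\sqrt N\sum_{j=1}^m\omega_jS_j.$$
Every $W\in\mathcal W$ satisfies $\|W-J-\lambda_c\Pi\|_F\le\delta\sqrt N$. It therefore equals $W(\omega)$ for some unit vector $\omega$, with $\omega_0$ acting as a slack variable.

We regard polynomials in $\omega$ as functions on the unit sphere. Let $\mathcal L_j$ be the space of linear forms in $z$ whose coefficients are polynomials in $\omega$ of degree at most $j$. With $W=W(\omega)$, a *multiplier* is one of the following:

- $\Pi(W-\lambda^-I)$ or $\Pi(\lambda^+I-W)$, of degree 1;
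- $\Pi(W-\lambda^-I)(\lambda^+I-W)$, of degree 2;
- a product of $t\ge0$ factors $a_j(W)$, of degree $t$. These are the *scalar* multipliers, and they include the constant 1.

For $r\ge1$, consider linear functionals $L$ on the quadratic forms in $z$ whose coefficients have degree at most $2r$ in $\omega$. Let $\mathcal C_r$ be the set of matrices $G$ for which some such $L$ satisfies
$$L(zz^T)=G,\qquad L\big(E_{W(\omega)}\big)=0,\qquad L(h^TDh)\ge0.\tag{4}$$
The last condition is imposed for all multipliers $D$ and all vectors $h$ with entries in $\mathcal L_j$ such that $\deg D+2j\le2r$.

**Theorem 2** (Stronger consensus constraints)**.** *For every $r\ge1$:*

1. *$\mathcal C_r$ is valid and representable. Its size is polynomial in $(p,\ell)$ for fixed $r$, and polynomial in $(p,r)$ for fixed $(N,\ell)$.*
2. *$\mathcal C_r\subseteq\mathcal C_{r-1}$. Moreover, $\mathcal C_1\ne\mathcal C_0$ whenever $N\ge3$ and $K\ge2$.*
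3. *$\mathcal C_r$ has accuracy $\varepsilon_r=\delta N^{5/2}/(2r)$. In particular, $\bigcap_r\mathcal C_r=\mathcal H$.*

*Proof of 1.* Suppose $E_W[G]=0$ with $W=W(\omega^\circ)\in\mathcal W$ and $\|\omega^\circ\|=1$. All multipliers are positive semidefinite at $\omega^\circ$, so $L(F)=F(\omega^\circ,\cdot)[G]$ satisfies (4).

For each $D$, the last condition in (4) is an LMI in the values of $L$ on a basis. There are at most $3+\binom{\ell+2r}{2r}$ relevant multipliers, and $\dim\mathcal L_j\le p\binom{m+1+j}{j}$. Since $p\ge 2N$, the size claims follow.

*Proof of 2.* Fix $L$ satisfying (4). The bilinear form $L(hh')$ on $\mathcal L_r$ is positive semidefinite. Write $\|h\|_L$ for its seminorm, and $h\equiv h'$ if $\|h-h'\|_L=0$. For $h\in\mathcal L_{r-1}$ we have $\sum_j\|\omega_jh\|_L^2=\|h\|_L^2$. By induction,
$$h\in\mathcal L_j,\quad h\equiv0,\quad \deg q\le r-j\quad\Longrightarrow\quad q(\omega)h\equiv0.\tag{5}$$
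The second condition in (4) says that $y^k\equiv W(\omega)x^k$ entrywise.

For $r\ge2$, the inclusion follows by restricting $L$. For $r=1$, substitute $y^k\equiv Wx^k$. This gives $\beta[G]=0$ and
$$\Psi[G]=L\big(X^T\Pi(W-\lambda^-I)(\lambda^+I-W)X\big).$$
This matrix is symmetric, and it is positive semidefinite by (4).

For strictness, take orthonormal $u,v\in\mathbf 1^\perp$. Let $P$ have the two rows
$$(x^1,x^2,y^1,y^2)=(u,v,\lambda_cu,\lambda_cv)\quad\text{and}\quad(0,0,\delta v,-\delta u),$$
with all other coordinates zero. Their values of $\Psi$ cancel, so $G\in\mathcal C_0$. Both rows satisfy $x^1=u\xi$ and $x^2=v\xi$, where $\xi=u^Tx^1$. If $G$ were in $\mathcal C_1$, then (5) would give
$$v^Ty^1-u^Ty^2\equiv(v^TWu-u^TWv)\,\xi=0.$$
But $(v^Ty^1-u^Ty^2)^2[G]=4\delta^2$, a contradiction.

*Proof of 3.* We first construct a kernel. Let $\theta$ be uniform on the unit sphere of $\mathbb R^{m+1}$. For a unit vector $\omega$, the variable $s=\theta^T\omega$ has density proportional to $(1-s^2)^{(m-2)/2}$. The orthogonal polynomial $\varphi$ of degree $r$ for this weight has zeros $1>s_1>\dots>s_r>-1$. It satisfies the Gegenbauer equation
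$$(1-s^2)\varphi''-ms\varphi'+\nu\varphi=0,\qquad \nu=r(r+m-1).$$
Evaluating this equation and its derivative at $s=1$ gives
$$\frac1{1-s_1}\ge\frac{\sum_j(1-s_j)^{-2}}{\sum_j(1-s_j)^{-1}}=\frac{\varphi'(1)}{\varphi(1)}-\frac{\varphi''(1)}{\varphi'(1)}=\frac\nu m-\frac{\nu-m}{m+2}\ge\frac{2r^2}{(m+1)^2}.$$
Let $\kappa_\theta(\omega)$ be $\varphi(s)/(s-s_1)$, scaled so that $\mathbb E_\theta\kappa_\theta^2=1$. It has degree $r-1$, so orthogonality gives $\mathbb E_\theta\,(s-s_1)\kappa_\theta^2=0$. Since $m+1\le N^2/2$, every unit vector $\omega$ satisfies
$$\mathbb E_\theta\,\kappa_\theta^2\|\omega-\theta\|^2=2(1-s_1)\le\frac{N^4}{4r^2}.\tag{6}$$

Next define $G_\theta=L(\kappa_\theta^2zz^T)\succeq0$, so that $\mathbb E_\theta G_\theta=G$. If $G_\theta\neq0$, set
$$\bar\omega=\frac{L(\kappa_\theta^2\|z\|^2\omega)}{\operatorname{tr}G_\theta},\qquad W_\theta=W(\bar\omega).$$
For a multiplier $D$ of degree 1 and a constant vector $v$, sum the inequalities (4) over $h=\kappa_\theta z_jv$, $j=1,\dots,p$. This gives $v^TD(\bar\omega)v\ge0$. Hence $W_\theta\in\mathcal W$. We then have
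$$\begin{aligned}
E_{W_\theta}[G_\theta]&=L\Big(\kappa_\theta^2\sum_k\|(W(\omega)-W_\theta)x^k\|^2\Big)\\
&\le N\delta^2L\big(\kappa_\theta^2\|\omega-\bar\omega\|^2\|z\|^2\big)\\
&\le N\delta^2L\big(\kappa_\theta^2\|\omega-\theta\|^2\|z\|^2\big).
\end{aligned}$$
The equality uses (5). In the first inequality, Lagrange's identity shows that the difference of the two arguments is a sum of squares of elements of $\mathcal L_r$. In the second, the two sides differ by $N\delta^2\|\bar\omega-\theta\|^2\operatorname{tr}G_\theta$. If $G_\theta=0$, the final bound holds for any fixed $W_\theta\in\mathcal W$.

Averaging and using (6), we obtain
$$\mathbb E_\theta\,E_{W_\theta}[G_\theta]\le\varepsilon_r^2\operatorname{tr}G.\tag{7}$$
Drawing $\theta$ and then $z\sim\mathcal N(0,G_\theta)$ proves the accuracy claim. The statement on the intersection follows from (3). ∎

The example in part 2 shows that the gain can exceed any constant factor. The PEP maximizing $(v^Ty^1-u^Ty^2)^2[G]$ subject to $x^1=u\xi$, $x^2=v\xi$ and $\xi^2[G]\le1$ has value at least $4\delta^2$ over $\mathcal C_0$, and value zero over $\mathcal C_1$.

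Replacing $\mathcal G$ by $\mathcal H$ in (2) may still change the value, because the constraints $c_j\ge0$ then hold only on average over a mixture of networks. We therefore multiply these constraints by polynomials too. Extend $L$ to affine functions of $(zz^T,\mathbf f)$ with coefficients of degree at most $2r$ in $\omega$, and put $c_0=1$. The *level-$r$ PEP* maximizes $L(\mathrm{Perf})$ subject to (4) and
$$L(1)=1,\qquad L\big(q(\omega)^2Dc_j\big)\ge0\tag{8}$$
for all $j\geq 0$, scalar multipliers $D$ and polynomials $q$ with $\deg D+2\deg q\le2r$. Let $\mathrm{val}_r$ be the value of this SDP. Let $\mathrm{val}_0$ be the value of (2) with $\mathcal C_0$ in place of $\mathcal G$, which is the bound of [1].

**Corollary 1.** *Suppose that (2) is feasible and that $\mathcal F=\{(G,\mathbf f):G\succeq0,\ c_j\ge0\ \forall j\}$ is compact. Then $\mathrm{val}_0\ge\mathrm{val}_1\ge\cdots$ and $\mathrm{val}_r\to\mathrm{val}$.*

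*Proof.* Monotonicity and $\mathrm{val}_r\ge\mathrm{val}$ follow as in Theorem 2.

Fix $\eta>0$. On the compact subset of $\mathcal W\times\mathcal F$ where $\mathrm{Perf}\ge\mathrm{val}+\eta$, the function $E_W[G]$ is positive. Hence there is $C\ge0$ such that
$$\mathrm{Perf}(G,\mathbf f)\le\mathrm{val}+\eta+C\,E_W[G]\quad\text{on }\mathcal W\times\mathcal F.$$
For a feasible $L$, put $\pi_\theta=L(\kappa_\theta^2)\ge0$ and $\mathbf f_\theta=L(\kappa_\theta^2\mathbf f)$. If $\pi_\theta>0$, then $(G_\theta,\mathbf f_\theta)/\pi_\theta\in\mathcal F$ by (8). If $\pi_\theta=0$, then $(G_\theta,\mathbf f_\theta)$ is a recession direction of $\mathcal F$, so it vanishes. In both cases,
$$L(\kappa_\theta^2\,\mathrm{Perf})\le(\mathrm{val}+\eta)\pi_\theta+C\,E_{W_\theta}[G_\theta].$$
Averaging and using (7) gives $\mathrm{val}_r\le\mathrm{val}+\eta+C\varepsilon_r^2\max_{\mathcal F}\operatorname{tr}G$. Let $r\to\infty$ and then $\eta\to0$. ∎

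Whenever the feasible set of (2) is bounded, compactness of $\mathcal F$ can be arranged by adding redundant bounds.

### B. Accuracy independent of the number of agents

For large networks we take moments in $z$ instead of $W$. Consider linear functionals $M$ on the polynomial functions of degree at most $2r+2$ on the unit sphere of $\mathbb R^p$. Let $\mathcal C'_r$ be the set of matrices $G=M(zz^T)$, where $M$ satisfies
$$\begin{aligned}
&M(q^2)\ge0&&\text{for }\deg q\le r+1,\\
&M(q\beta)=0,\quad M\big(q(\Psi-\Psi^T)\big)=0&&\text{for }\deg q\le2r,\\
&M(h^T\Psi h)\ge0&&\text{for polynomial vectors $h$ with }\deg h\le r.
\end{aligned}\tag{9}$$

**Theorem 3.** *Let $\mathcal W=\mathcal W_{\rm sp}$ and $r\ge1$. The set $\mathcal C'_r$ is valid and representable in size $p^{O(r)}$. If $N>2K$, it has accuracy $\sqrt{7K}\,r^{-1/8}$.*

*Proof.* Conditions (9) are LMIs of the stated size. For $G\in\mathcal G$ with nonzero rows $z_j$, the functional $M(F)=\sum_j\|z_j\|^2F(z_j/\|z_j\|)$ satisfies them.

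For the accuracy, we may assume $M(1)=\operatorname{tr}G=1$. We build random polynomials $\sigma_0=1,\sigma_1,\dots,\sigma_r$. Each $\sigma_t$ will be a sum of squares of polynomials of degree at most $t$, with $M(\sigma_t)=1$. Given $\sigma_t$, define
$$\mu_t=M(\sigma_tz),\qquad G_t=M(\sigma_tzz^T),\qquad\Sigma_t=G_t-\mu_t\mu_t^T.$$
By (9), $G_t\in\mathcal C_0$ and $\Sigma_t\succeq0$. Also $\operatorname{tr}G_t=1$. Let $\eta_t$ be the largest eigenvalue of $\Sigma_t$, with unit eigenvector $v$.

If $\eta_t=0$, keep $\sigma_{t+1}=\sigma_t$. Otherwise $\|\mu_t\|<1$, and we set
$$\sigma_{t+1}=\sigma_t\,\frac{1\pm v^Tz}{1\pm v^T\mu_t}\quad\text{with probability }\frac{1\pm v^T\mu_t}2.$$
This polynomial has the required form, because $1\pm v^Tz=\frac12\|z\pm v\|^2$ on the sphere. The sequence $\sigma_t$ is a martingale, and $\mu_{t+1}-\mu_t=\pm\eta_tv/(1\pm v^T\mu_t)$. Therefore
$$\mathbb E\|\mu_{t+1}\|^2\ge\mathbb E\|\mu_t\|^2+\mathbb E\eta_t^2.$$
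Since $\|\mu_r\|\le1$, some index $t<r$ has $\mathbb E\eta_t^2\le1/r$. Fix this index and draw $z\sim\mathcal N(\mu_t,\Sigma_t)$. Then $\mathbb E\,zz^T=\mathbb EG_t=G$, and $\beta(z)=0$ almost surely.

Now condition on $\sigma_t$. Let $Z=[X\ \ Y]$ and $H=\mathbb E\,Z^TZ$. Entry $(a,b)$ of $Z^TZ$ is $z^TA_{ab}z$, where $A_{ab}=\frac12(\mathbf e_a\mathbf e_b^T+\mathbf e_b\mathbf e_a^T)\otimes\Pi$ acts on the consensus coordinates. These matrices satisfy $\sum_{a,b}A_{ab}^2\preceq(K+\frac12)I$. For any symmetric $A$,
$$\operatorname{Var}(z^TAz)=2\operatorname{tr}(A\Sigma_tA\Sigma_t)+4\mu_t^TA\Sigma_tA\mu_t\le4\eta_t\operatorname{tr}(A^2G_t).$$
Summing over the entries gives $\mathbb E\|Z^TZ-H\|_F^2\le6K\eta_t$.

Because $N>2K$, we can write $Z=O(Z^TZ)^{1/2}$, where $O$ has orthonormal columns in $\mathbf 1^\perp$. Put $Z'=[X'\ \ Y']=OH^{1/2}$. Then $Z'^TZ'=H$, and $G_t\in\mathcal C_0$, so Proposition 1 gives $W\in\mathcal W_{\rm sp}$ with $Y'=WX'$.

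The Powers–Størmer inequality [14] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$, where $\|\cdot\|_*$ is the nuclear norm. Together with $\|W\|\le1$, it yields
$$e(z)\le\|(Y-Y')-W(X-X')\|_F^2\le2\|Z-Z'\|_F^2\le2\sqrt{2K}\,\|Z^TZ-H\|_F.$$
Taking all expectations, $\mathbb E\,e(z)\le2\sqrt{12}\,K\,\mathbb E\sqrt{\eta_t}\le7Kr^{-1/4}$. ∎

Using Theorem 3 when $N>2K$ and Theorem 2 otherwise gives the following.

**Corollary 2.** *For $\mathcal W=\mathcal W_{\rm sp}$ and $\varepsilon>0$, there is a valid representable set of accuracy $\varepsilon$ and size at most $p^{C}$, where $C$ depends only on $\varepsilon$ and $\min(N,K)$.*

### C. Limits of finite representations

We now show that an infinite sequence of constraints is unavoidable, except in the cases where Theorem 1 is already optimal. Put $W^+=J+\lambda^+\Pi$.

**Theorem 4** (Dichotomy)**.**

1. *If $\mathcal W=\mathcal W_{\rm sp}$, and $N=2$ or $K=1$, then $\mathcal C_0=\mathcal H$.*
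2. *Let $N\ge3$ and $K\ge2$. Suppose that $\mathcal W$ contains every matrix of $\mathcal W_{\rm sp}$ sufficiently close to $W^+$. Then $\mathcal H$ is not representable.*
3. *If in addition $K\ge3$, every valid representable set contains a matrix outside $\mathcal K(\{z:X^TY=Y^TX\})$. This matrix thus lies outside the hull for every spectral range.*

The hypothesis of part 2 holds for $\mathcal W_{\rm sp}$. It also holds for $\mathcal W_+$ when $0\le\lambda^+<1$, since $W^+$ then has positive entries.

The proof locates an obstruction in a six-dimensional space of consensus data. For $\zeta=(s,t,u)\in\mathbb R\times\mathbb R^3\times\mathbb R^2$, define
$$q(t)=\big(t_3(t_1-t_2),\ t_1t_2\big),\qquad\phi(t)=(1,t,q(t)),\qquad\chi_i(\zeta)=su_i-q_i(t),$$
and let $\Omega=\{\zeta:\chi_1=0,\ s^2\chi_2\ge0\}$. The following lemma is proved in the appendix.

**Lemma 1.** *No representable subset of $\mathcal K(\Omega)$ contains $\phi(t)\phi(t)^T$ for all $t$ in a nonempty open box.*

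*Proof of Theorem 4, part 1.* Let $G=P^TP\in\mathcal C_0$. Multiplying $P$ on the left by an orthogonal matrix preserves $G$, and every row satisfies $\beta(z)=0$.

If $K=1$, then $\Psi(z)=z^TAz$ for a symmetric $A$, and $PAP^T$ has nonnegative trace. Every symmetric matrix is orthogonally similar to one with constant diagonal. After a rotation, every row therefore has $\Psi(z)\ge0$, and so $e(z)=0$. This is the rank-one decomposition of Sturm and Zhang [15].

If $N=2$, apply Proposition 1 to the $d\times K$ matrices with columns $x_1^k-x_2^k$ and $y_1^k-y_2^k$. Rotate $\mathbb R^d$ so that the resulting matrix $M$ is diagonal. Row $j$ then satisfies $y^k=(J+M_{jj}\Pi)x^k$ for all $k$. Hence $G\in\mathcal H$.

*Part 2.* Let $Q\in\mathbb R^{N\times2}$ have orthonormal columns in $\mathbf 1^\perp$, let $\gamma>0$, and put
$$\hat U=\begin{pmatrix}t_3&u_1-t_2\\0&t_3+s\end{pmatrix},\qquad\hat V=\begin{pmatrix}s&t_1\\t_2&u_2\end{pmatrix}.$$
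Define an injective linear map $\iota:\mathbb R^6\to\mathbb R^p$ by setting $U=Q\hat U$ and $V=\gamma Q\hat V$ in the first two steps, with zero agent averages. All other coordinates are zero. Direct multiplication gives
$$\hat U^T\hat V=\begin{pmatrix}st_3&t_1t_3\\su_1+t_2t_3&t_1u_1+t_3u_2+\chi_2\end{pmatrix},\qquad\det(\hat U^T\hat V)=t_3(t_3+s)\chi_2.$$

We claim that $e(\iota\zeta)=0$ implies $\zeta\in\Omega$. Indeed, the displayed matrix must be symmetric and positive semidefinite. Symmetry is the equation $\chi_1=0$. It remains to show $\chi_2\ge0$ when $s\ne0$.

- If $t_3\ne0$, then $st_3>0$, and the determinant gives $\chi_2\ge0$.
- If $t_3=0$, then $u_1=0$, and the lower right entry equals $\chi_2$.

Next let $\zeta=\phi(t)$ with $t\in(1,2)^3$. Then $\hat U^T\hat V$ is symmetric, with a positive first entry and zero determinant. Hence $S=\hat V\hat U^{-1}=\hat U^{-T}(\hat U^T\hat V)\hat U^{-1}$ is symmetric positive semidefinite. It is also bounded on this box. From $2\delta X=U+V$ and $Y=\lambda^+X-V$, we get $Y=WX$ with
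$$W=W^+-2\delta\,Q\,\gamma S(I+\gamma S)^{-1}Q^T\in\mathcal W_{\rm sp}.$$
For small $\gamma$, all these matrices belong to $\mathcal W$.

Now consider $\mathcal S=\{\Gamma:\iota\Gamma\iota^T\in\mathcal H\}$. It contains $\phi(t)\phi(t)^T$ for all $t\in(1,2)^3$. If $\iota\Gamma\iota^T=\sum_jz_jz_j^T$ with $e(z_j)=0$, then each $z_j$ lies in the range of $\iota$. The claim and the injectivity of $\iota$ give $\Gamma\in\mathcal K(\Omega)$. By Lemma 1, $\mathcal S$ is not representable. As $\mathcal S$ is a linear preimage of $\mathcal H$, neither is $\mathcal H$.

*Part 3.* Define the injective map $\iota$ on the first three steps instead, by
$$X=Q\begin{pmatrix}s&0&t_1-t_2\\0&s&t_2\end{pmatrix},\qquad Y=Q\begin{pmatrix}t_3&0&u_1\\0&t_1&u_2\end{pmatrix}.$$
Symmetry of $X^TY$ means $\chi_1=\chi_2=0$, which implies $\zeta\in\Omega$. For $\zeta=\phi(t)$ we have $Y=WX$ with
$$W=W^++Q\operatorname{diag}(t_3-\lambda^+,\,t_1-\lambda^+)Q^T.$$
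This matrix is in $\mathcal W$ when $t_1$ and $t_3$ are slightly below $\lambda^+$. A valid representable subset of $\mathcal K(\{X^TY=Y^TX\})$ would thus have a preimage contradicting Lemma 1. ∎

Theorem 4 concerns constraints that must serve all performance criteria at once. It is compatible with the tightness observed in [1], [2] for particular criteria.

## IV. The worst agent in DGD: a case study

Consider $K$ iterations of (1), indexed from $k=0$, on convex functions with subgradients bounded by $B$. All agents start from one point, at distance at most $R$ from a minimizer $x^*$. We take $\mathcal W=\mathcal W_+$ with $\lambda^\pm=\pm\lambda$ and $0<\lambda<1$. The criterion is
$$\mathrm{Perf}=f(\hat x_1)-f(x^*),\qquad\hat x_1=\frac1{K+1}\sum_{k=0}^Kx_1^k.$$
Since the agents can be relabelled, this measures the worst agent.

As in [1], the $c_j$ include the subgradient inequalities and the bounds $\|g\|^2\le B^2$ at all sampled points. These conditions guarantee interpolation by convex $B$-Lipschitz functions [7].

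**Proposition 2.** *For $N\ge8$, $K\ge2$ and $r\ge1$,*
$$\mathrm{val}_0\ge\frac{\alpha B^2\lambda\sqrt N}{36},\qquad\mathrm{val}_r\le\frac{R^2}{2\alpha(K+1)}+\frac{\alpha B^2}2+3\alpha B^2\Delta_r,$$
*where $\Delta_r=2r+2+\sqrt N\lambda^{r+1}/(1-\lambda)$. If $r\ge K$, one may take $\Delta_r=2K$ instead.*

Thus level $K$ gives a bound independent of $N$. Level $r=\lceil\ln N/(2-2\lambda)\rceil$ gives $\Delta_r=O(\log N/(1-\lambda))$ for all $K$. This logarithmic order, and the split into recent and old subgradients used below, come from the analysis of dual averaging by Duchi, Agarwal and Wainwright [16]. The point here is that the new SDP certifies this order, while the formulation of [1] cannot.

*Proof of the lower bound.* Let $d=1$, $n=\lfloor N/4\rfloor$, and start at $x^*=0$. Agents 1 and 2 hold the zero function, $n$ agents hold $Bx$, and $n$ agents hold $-Bx$. The others hold $B|x|$ and use the subgradient zero at the origin. Then $f(x)\ge B|x|/4$.

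Let $a=(\mathbf e_1-\mathbf e_2)/\sqrt2$ and $b=g^0/(B\sqrt{2n})$. The matrix $W=J+\lambda(ab^T+ba^T)$ lies in $\mathcal W_{\rm sp}$, so its trajectories are feasible for the formulation of [1]. The agents holding $B|x|$ stay at zero, and $g^k=g^0$ for all $k$. Hence
$$x_1^k=-\alpha B\sqrt n\sum_{t<k,\ t\text{ odd}}\lambda^t.$$
It follows that $|\hat x_1|\ge\frac{K-1}{K+1}\alpha B\lambda\sqrt n\ge\alpha B\lambda\sqrt N/9$, which gives the bound.

*Proof of the upper bound.* Let $L$ be feasible at level $r$. For a vector $h$, write $\|h\|_L^2=\sum_i\|h_i\|_L^2$. The multiplier $\Pi(\lambda^2I-W^2)$ gives $\|\Pi Wh\|_L\le\lambda\|\Pi h\|_L$ when the entries of $h$ lie in $\mathcal L_{r-1}$. By induction,
$$\|\Pi x^k\|_L\le\frac{\alpha B\sqrt N}{1-\lambda},\qquad\|\Pi W^ry^k\|_L\le\frac{\alpha B\sqrt N\lambda^{r+1}}{1-\lambda}.$$

Fix $i$ and $t\le r$. The entries $\pi_j=(W^t)_{ij}$ add up to one, and each is a sum of scalar multipliers of degree $t$. For $g=g^k$ we have the identity
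$$B^2-\Big(\sum_j\pi_jg_j\Big)^2=\sum_j\pi_j(B^2-g_j^2)+\frac12\sum_{j,l}\pi_j\pi_l(g_j-g_l)^2.$$
By (4) and (8), $\|(W^tg)_i\|_L\le B$. Hence $\|(\Pi W^tg)_i\|_L\le2B$.

For $k>r$, property (5) allows us to unroll the iteration:
$$x^k\equiv W^ry^{k-r-1}-\alpha\sum_{t=0}^rW^tg^{k-1-t}.$$
For $k\le r$, we have instead $x^k\equiv x^0-\alpha\sum_{t<k}W^tg^{k-1-t}$.

Now factor $G=L(zz^T)$ into vectors, and interpolate the values $L(\mathbf f)$ by convex $B$-Lipschitz functions. Let $\bar x^k$ and $\bar g^k$ denote agent averages. The estimates above give
$$\|x_i^k-\bar x^k\|\le\alpha B\Delta_r,\qquad\bar x^{k+1}=\bar x^k-\alpha\bar g^k.$$
We use the second relation to define $\bar x^{K+1}$, with any subgradients $g_i^K$. Convexity and the Lipschitz bound yield
$$f(x_1^k)-f(x^*)\le\langle\bar g^k,\bar x^k-x^*\rangle+3\alpha B^2\Delta_r.$$
The inner product is at most
$$\frac{\|\bar x^k-x^*\|^2-\|\bar x^{k+1}-x^*\|^2}{2\alpha}+\frac{\alpha B^2}2.$$
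Averaging over $k=0,\dots,K$ and using the convexity of $f$ completes the proof. ∎

## V. Conclusion

The consensus constraints of Colla and Hendrickx are the best convex ones exactly for two agents or a single step. In all other cases, every finite system of LMIs is suboptimal. The sequences given here approach the optimum at explicit rates, and the first also recovers exact worst cases with nonnegative weights.

We do not claim that these rates are optimal, and we have not tested the formulations numerically. Their size grows quickly with the level, so combining them with the symmetry reductions of [3] is a natural next step.

## References

[1] S. Colla and J. M. Hendrickx, "Automated worst-case performance analysis of decentralized gradient descent," *IEEE CDC*, 2021. arXiv:2103.14396.

[2] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Trans. Automat. Control*, 2023. arXiv:2203.05963.

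[3] S. Colla and J. M. Hendrickx, "Exploiting agent symmetries for performance analysis of distributed optimization methods," arXiv:2403.11724.

[4] N. Bousselmi, J. M. Hendrickx and F. Glineur, "Interpolation conditions for linear operators and applications to performance estimation problems," *SIAM J. Optim.*, 2024. arXiv:2302.08781.

[5] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automat. Control*, 2009.

[6] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Math. Program.*, 2014.

[7] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, 2017.

[8] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, 2001.

[9] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, 2006.

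[10] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," *Math. Program.*, 2021. arXiv:1908.05155.

[11] B. Barak, P. K. Kothari and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," *STOC*, 2017.

[12] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

[13] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, 2018. arXiv:1612.07048.

[14] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, 1970.

[15] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, 2003.

[16] J. C. Duchi, A. Agarwal and M. J. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling," *IEEE Trans. Automat. Control*, 2012.

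[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[18] C. de Boor and A. Ron, "On multivariate polynomial interpolation," *Constr. Approx.*, 1990.

## Appendix: Proof of Lemma 1

We find a quadratic form $F$, nonnegative on $\Omega$, such that $F\circ\phi$ is not a sum of squares. We then show that a representation would force it to be one. Steps 3 and 4 adapt [13], including the square-root argument credited there to Hanselka. The limit in Step 4 is the space of lowest-order terms studied in [18].

**Step 1: a separating form.** Let
$$\zeta_+=(1;\,1,0,1;\,1,1),\qquad\zeta_-=(1;\,0,0,0;\,0,-1),\qquad\Gamma_0=\zeta_+\zeta_+^T+\zeta_-\zeta_-^T.$$
Then $\chi_1(a\zeta_++b\zeta_-)=ab$ and $\chi_2(\zeta_\pm)=\pm1$. In particular, $\chi_1[\Gamma_0]=\chi_2[\Gamma_0]=0$.

The only points of $\Omega$ in the range of $\Gamma_0$ are the multiples of $\zeta_+$. Since $\Gamma_0$ has rank two, it is not in the closed convex cone $\mathcal K(\Omega)$. By separation, there is a quadratic form $F$ with $F\ge0$ on $\Omega$ and $F[\Gamma_0]<0$.

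**Step 2: $F\circ\phi$ is not a sum of squares.** Suppose that $F\circ\phi=\sum_jg_j^2$ for polynomials $g_j$. These have degree at most two. Comparing quartic terms shows that the quadratic part $h$ of each $g_j$ satisfies $|h(t)|\le C\|q(t)\|$ for a constant $C$.

Since $q$ vanishes on the coordinate axes, $h=at_1t_3+bt_2t_3+ct_1t_2$. Taking $t=(\tau,\tau,1)$ with $\tau\to0$ gives $a+b=0$. Thus $h=aq_1+cq_2$, and so $g_j=l_j\circ\phi$ for a linear form $l_j$.

The form $F-\sum_jl_j^2$ vanishes on the image of $\phi$. Subtract multiples of $\chi_1$ and $\chi_2$ to remove its monomials $su_1$ and $su_2$. Substitute $\phi(t)$ in the remainder and compare degrees in $t$.

- Degrees 0, 1 and 2 show that all terms involving only $s$ and $t$ vanish.
- Degree 3 gives $b_1(t)q_1+b_2(t)q_2=0$ with linear forms $b_i$. Since $q_1$ and $q_2$ are coprime quadratics, $b_1=b_2=0$.
- Degree 4 gives $a'q_1^2+b'q_1q_2+c'q_2^2=0$. Setting $t_2=0$ gives $a'=0$, setting $t_3=0$ gives $c'=0$, and then $b'=0$.

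Hence $F-\sum_jl_j^2$ is a linear combination of $\chi_1$ and $\chi_2$. This gives $F[\Gamma_0]\ge0$, contradicting Step 1.

**Step 3: certificates from a representation.** Suppose that a set $\mathcal S$ as in the lemma exists. Write it as the projection of $\mathcal T=\{(\Gamma,\xi):A(\Gamma,\xi)\succeq0\}$.

The kernel of $A$ at a relative interior point of $\mathcal T$ is contained in its kernel at every point of $\mathcal T$. Restrict the variables to the affine hull of $\mathcal T$, and restrict $A$ to the orthogonal complement of that kernel. The LMI is then strictly feasible. By SDP duality, every affine function that is nonnegative on $\mathcal T$ agrees there with $\operatorname{tr}(\Lambda A)+b$ for some $\Lambda\succeq0$ and $b\ge0$.

We use two standard facts from [17]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is real analytic on a dense open subset.

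For $t$ in the box, select a point of $\mathcal T$ above $\phi(t)\phi(t)^T$ semialgebraically, and let $A(t)$ be the value of $A$ there. The map $A(t)^{1/2}$ is semialgebraic, so it is analytic on a ball centered at some point $\theta$ of the box. Let $\mathcal V$ be the finite-dimensional space of functions on this ball spanned by 1 and the entries of $A(t)^{1/2}$.

For $\epsilon>0$, define the invertible linear map
$$T_\epsilon(s,t,u)=\big(s,\ s\theta+\epsilon t,\ sq(\theta)+\epsilon q'(\theta)t+\epsilon^2u\big),$$
where $q'$ is the Jacobian of $q$. It satisfies $\chi_i\circ T_\epsilon=\epsilon^2\chi_i$ and $T_\epsilon\phi(t)=\phi(\theta+\epsilon t)$. Thus $T_\epsilon\Omega=\Omega$, and $(F\circ T_\epsilon^{-1})[\Gamma]\ge0$ on $\mathcal S$. By duality, for small $\epsilon$ and $\|t\|\le1$,
$$F(\phi(t))=\big\|\Lambda_\epsilon^{1/2}A(\theta+\epsilon t)^{1/2}\big\|_F^2+b_\epsilon.\tag{10}$$
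The right side is a sum of squares of elements of $\mathcal V$, evaluated at $\theta+\epsilon t$.

**Step 4: passing to the limit.** A nonzero element of $\mathcal V$ vanishes to finite order at $\theta$. Choose a basis $v_1,\dots,v_n$ adapted to the filtration of $\mathcal V$ by this order, and let $d_j$ be the order of $v_j$. The lowest-order Taylor terms of the $v_j$ are then linearly independent polynomials. Let $v^0(t)$ be the vector of these polynomials. As $\epsilon\to0$,
$$v^\epsilon(t)=\big(\epsilon^{-d_j}v_j(\theta+\epsilon t)\big)_{j}\longrightarrow v^0(t)$$
uniformly on the unit ball.

By (10), $F\circ\phi=(v^\epsilon)^TM_\epsilon v^\epsilon$ on that ball, for some $M_\epsilon\succeq0$. Integrating over the ball gives
$$\operatorname{tr}\Big(M_\epsilon\int v^\epsilon(v^\epsilon)^T\Big)=\int F\circ\phi.$$
The matrices $\int v^\epsilon(v^\epsilon)^T$ converge to a positive definite matrix, so the $M_\epsilon$ are bounded. Along a subsequence they converge to some $M_0\succeq0$, and
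$$F\circ\phi=(v^0)^TM_0\,v^0.$$
This polynomial identity holds on the unit ball, hence everywhere. It expresses $F\circ\phi$ as a sum of squares, contradicting Step 2. ∎
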